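\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}

\title{A nearly tight lower bound on the number of neighborhood lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neighborhood lattices of Amini, Aragam and Zhou sort the $2^{d-1}$ regressions of a variable $x_j$ on subsets of the other variables into $K_j$ classes. These authors showed that $K_j$ is polynomial in $d$ when all active sets are bounded, and asked which other assumptions have this effect. We give a nearly tight answer for every positive definite Gram matrix with a connected partial correlation graph. Sweeping the matrix on a subset of the variables gives a graph. Let $c_j^*$ be the least number of connected sets containing $j$ in any of these graphs. We prove that, for every $\eps>0$,
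\[
\log K_j\le \log c_j^*\le C_\eps \log K_j\,\log^{1+\eps}(2\log K_j).
\]
In particular, if $K_j$ is polynomial, then in some sweep all but $O(\log d\,(\log\log d)^{1+\eps})$ nodes have degree at most two. We assume neither perfectness nor genericity, so the bound limits what exact cancellations among partial correlations can save. Whether the factor $\log^{1+\eps}(2\log K_j)$ can be removed is left open.
\end{abstract}

\section{Introduction}

A graph records all conditional independence statements of a Gaussian vector only if the distribution is perfect with respect to it. Amini, Aragam and Zhou \cite{AAZ17} proposed an encoding that is always available. Fix a variable $x_j$, and call two sets of predictors equivalent if they give the same regression of $x_j$. The equivalence classes are intervals of subsets, called \emph{neighborhood lattices}, and their endpoints determine all partial orthogonality statements about $x_j$.

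The cost of this encoding is the number $K_j$ of lattices. They can be listed in time polynomial in $d$ and $K_j$. If no regression of $x_j$ has more than $k$ nonzero coefficients, then $K_j\le d^k$. It is asked in \cite[Section 3.5]{AAZ17} whether other assumptions also make $K_j$ polynomial.

In a perfect model, $K_j$ is the number of connected sets containing $j$ in the partial correlation graph (PCG). This number is exponential unless most nodes have degree two. The lattices, however, are meant for imperfect models. There, every partial correlation that vanishes by cancellation merges two regressions, and $K_j$ can be exponentially smaller than the PCG suggests. One might therefore hope for a rich supply of imperfect models with few lattices.

We show that this supply is very limited. A connected model with few lattices is always, after a sweep, a small graph with subdivided edges.

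\subsection{Contributions of this work}

For every positive definite Gram matrix with connected PCG, and every node $j$, we prove the following.
\begin{itemize}
\item $K_j$ is at most the number of connected sets containing $j$ in any sweep graph. For the best sweep, this determines $\log K_j$ up to a factor $(\log\log K_j)^{1+\eps}$ (Theorem~\ref{thm:main}). As a consequence, we characterize the models with quasi-polynomially many lattices (Corollary~\ref{cor:poly}).
\item If no variable can be screened off with the help of two others, then $K_j\ge 2^{\Omega(d/\log^{1+\eps}d)}$ (Corollary~\ref{cor:thin}). The trivial upper bound is $2^{d-1}$.
\item The sparsity assumption of \cite{AAZ17}, imposed at a single node, leaves only $O(k\log^{1+\eps}(2k))$ nodes of degree three or more in the entire PCG (Theorem~\ref{thm:active}).
\end{itemize}

\subsection{Overview of the main results}\label{sec:overview}

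An example shows why sweeps are needed. Let $d=2n\ge6$. Let $A$ be the symmetric tridiagonal matrix with ones next to the diagonal, and with diagonal entries $-3$ on $S=\{1,\dots,n\}$ and $+3$ elsewhere. There is a unique $\Sigma\succ0$ whose sweep on $S$ is $A$ (see \eqref{eq:sweep}). Its PCG contains a clique on $\{n,\dots,2n\}$, and its covariance graph contains a clique on $\{1,\dots,n+1\}$. Node $d$ has an active set of size $n$. A perfect model with the same PCG would have $K_d\ge2^n$.

The graph of $A$, on the other hand, is a path, and only $d$ of its connected sets contain node $d$. The easy half of Theorem~\ref{thm:main} then gives $K_d\le d$. So $K_j$ can be polynomial with unbounded active sets, for a reason that neither of the two usual graphs displays.

The hard half says that there is essentially no other reason. The difficulty is that a dependence must be carried to $j$ through many other variables, and it may cancel at each of them. Our main tool (Proposition~\ref{prop:funnel}) makes $j$ dependent on a nearly constant fraction of a given set of variables at once, whatever cancellations are present. It does so by spending a few variables to give each pivot many possible values. This lets us find lattices locally, in many separate places, and then transfer them to $j$.

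\subsection{Related work}

The lattices were introduced in \cite{AAZ17} and extended to compositional graphoids in \cite{AAZ22}, where sparsity again controls their number. We know of no earlier lower bound of the present kind for imperfect models.

In the perfect case the problem is one of counting connected sets. Vince \cite{Vin17} derived an exponential lower bound for graphs of minimum degree three from the spanning trees with many leaves of Kleitman and West \cite{KW91}. Haslegrave \cite{Has21} extended it to graphs with a positive proportion of nodes of degree at least three. Theorem~\ref{thm:main} is a counterpart of these results that allows arbitrary cancellation.

The sweep operator is classical \cite{Dem69,Goo79}. Wermuth, Wiedenbeck and Cox \cite{WWC06} give a calculus for the structural zeros that survive partial inversion, and our upper bound is an observation of that type. The rules for a single sweep (Lemma~\ref{lem:flip}(a)) are a form of the gaussoid axioms of Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{LM07}. The symmetry of these axioms between conditioning and marginalizing is discussed in \cite{BK19}. Lemma~\ref{lem:tutte} is modeled on Tutte's theorem that an element of a connected matroid can be deleted or contracted without losing connectivity \cite{Tut66}. Lemma~\ref{lem:connect} uses the standard way of connecting a dominating set \cite{DM82}.

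\section{Preliminaries}

\subsection{Notation}

Let $V=\{1,\dots,d\}$. We drop braces around singletons, write $A_Z$ for a principal submatrix, and take $\log$ to base $2$. The graph of a symmetric matrix has an edge $u\sim v$ for each nonzero off-diagonal entry.

In a graph $G$, let $N(R)$ be the set of nodes outside $R$ that have a neighbor in $R$, and let $N[R]=R\cup N(R)$. A set is \emph{connected} if it induces a connected subgraph. A \emph{branch node} has degree at least three. With $B$ the set of branch nodes, put
\[
s(G)=|N[B]|,\qquad c_j(G)=\#\{\text{connected sets containing } j\}.
\]

\subsection{Neighborhood lattices}

Let $x_1,\dots,x_d$ lie in a real Hilbert space and have Gram matrix $\Sigma$. Let $P_S$ be the projection onto the span of $\{x_i:i\in S\}$. We write $u\perp v\mid S$ if $\langle x_u,(I-P_S)x_v\rangle=0$. For Gaussian variables this is conditional independence. The PCG is the graph of $\Sigma^{-1}$. Our standing assumption is
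\begin{equation}\label{A}
d\ge2,\qquad \Sigma\succ0,\qquad\text{the PCG is connected.}\tag{A}
\end{equation}
If the PCG is disconnected, the results apply to the component of $j$, since the other components do not affect the regressions of $x_j$.

Sets $S,T\subset V\sm j$ belong to the same lattice of node $j$ if $P_Sx_j=P_Tx_j$. By \cite[Section 3.3]{AAZ17}, each lattice is an interval $[m,M]$, where the \emph{active set} $m$ is the support of the regression coefficients. We write $K_j$ for the number of lattices and $k_j$ for the largest size of an active set.

\subsection{Sweep graphs}

We call a set $S\subset V$ a \emph{state}. The \emph{status} of a node is \emph{in} if it lies in $S$, and \emph{out} otherwise.

\begin{defn}[Sweep graph]
With $T=V\sm S$, the sweep of $\Sigma$ on $S$ is
\begin{equation}\label{eq:sweep}
A=A(S)=\begin{pmatrix}-\Sigma_S^{-1}&\Sigma_S^{-1}\Sigma_{S,T}\\ \Sigma_{T,S}\Sigma_S^{-1}&\Sigma_T-\Sigma_{T,S}\Sigma_S^{-1}\Sigma_{S,T}\end{pmatrix}.
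\end{equation}
Its graph is denoted by $G_S$. We set $s^*=\min_S s(G_S)$ and $c_j^*=\min_S c_j(G_S)$.
\end{defn}

Nodes $u,v$ are nonadjacent in $G_S$ exactly when $u\perp v\mid S\sm\{u,v\}$. Thus $G_V$ is the PCG and $G_\emptyset$ is the covariance graph. Also, the lattice $[m,M]$ containing $S\sm j$ can be read from the neighbors of $j$ in $G_S$:
\begin{equation}\label{eq:lattice}
m=N(j)\cap S,\qquad (V\sm j)\sm M=N(j)\sm S .
\end{equation}

The block $A_S$ is negative definite and $A_T$ is positive definite. To \emph{flip} a node $e$ is to change its status. By block inversion, this replaces $A$ by $A'$, where for $u,v\ne e$
\begin{equation}\label{eq:flip}
A'_{uv}=A_{uv}-\frac{A_{ue}A_{ev}}{A_{ee}},\qquad A'_{ue}=\frac{A_{ue}}{|A_{ee}|},\qquad A'_{ee}=-\frac1{A_{ee}} .
\end{equation}
The result of several flips does not depend on their order.

\section{General bounds on the lattice decomposition}

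\subsection{The number of lattices}

\begin{thm}\label{thm:main}
For every $\eps>0$ there is a constant $C_\eps$ with the following property. Assume \eqref{A}, fix $j\in V$, and let $h=\log K_j$. Then
\begin{itemize}
\item[(a)] $s^*\le C_\eps\, h\log^{1+\eps}(2h)$;
\item[(b)] $h\le\log c_j^*\le C_\eps\, h\log^{1+\eps}(2h)$.
\end{itemize}
\end{thm}

Part (b) gives a new sufficient condition for polynomial size, and it limits how much weaker any other sufficient condition can be.

\begin{cor}\label{cor:poly}
Consider a sequence of models satisfying \eqref{A}, with $d\to\infty$.
\begin{itemize}
\item[(a)] If $c_j^*=d^{O(1)}$, then $K_j=d^{O(1)}$. Conversely, if $K_j=d^{O(1)}$, then for every $\eps>0$ we have $c_j^*=d^{O((\log\log d)^{1+\eps})}$ and $s^*=O(\log d\,(\log\log d)^{1+\eps})$.
\item[(b)] $K_j\le2^{(\log d)^{O(1)}}$ if and only if $s^*\le(\log d)^{O(1)}$.
\end{itemize}
\end{cor}

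This follows from the theorem and the bound $c_j(G)\le(6d^2)^{s(G)+2}$ for connected $G$; see \eqref{eq:threads}.

There is also a lower bound that needs no search over states. Call $v$ \emph{thin} if there are sets $T\subset F\subset V\sm v$ with $|F|\le2$ such that $v\perp u\mid T$ for all $u\notin F\cup v$. This condition involves only partial correlations of order at most two.

\begin{cor}\label{cor:thin}
Assume \eqref{A}, and suppose that $n\ge1$ nodes are not thin. Then, for every $j$ and $\eps>0$,
\[
\log K_j\ge \frac{n}{C_\eps\log^{1+\eps}(2n)} .
\]
\end{cor}

Indeed, if $v$ has degree at most two in some $G_S$, then making all its non-neighbors out leaves row $v$ unchanged, so $v$ is thin. Hence $n\le s^*$, and Theorem~\ref{thm:main}(a) applies.

\subsection{Bounded active sets}

Under the assumption of \cite{AAZ17}, the same method describes the PCG itself.

\begin{thm}\label{thm:active}
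Under \eqref{A}, for every $j$ and $\eps>0$,
\[
k_j-2\le s(G_V)\le C_\eps\, k_j\log^{1+\eps}(2k_j).
\]
\end{thm}

\begin{exa}[Sharpness]
Let $\Sigma$ be perfect, meaning that $u\perp v\mid S$ holds exactly when $S$ separates $u$ from $v$ in the PCG. Every graph is the PCG of such a matrix \cite{LM07}. For a connected set $F\ni j$, the regression on $V\sm F$ has active set $N(F)$, which determines $F$. So $K_j=c_j(G_V)=c_j^*$, and the first inequality in Theorem~\ref{thm:main}(b) is attained.

Now take the tree in which $j$ carries $k\ge3$ leaves and one path through all remaining nodes. Then $K_j=2^k(d-k)$. The leaves are adjacent to $j$ in every state, so $s^*\ge k$. For $\log d\le k<d$ this gives $s^*\ge h/2$. Theorem~\ref{thm:main}(a) is therefore tight up to its logarithmic factor, from polynomial to exponential $K_j$.
\end{exa}

\section{Discussion}

For connected models, the lattice decomposition is short only if some sweep graph consists of a few branch nodes and long paths. Dropping perfectness does enlarge the class of models with few lattices, as Section~\ref{sec:overview} shows. Up to the error in Theorem~\ref{thm:main}, the whole gain comes from the freedom to choose the sweep.

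We have not proved that $c_j^*\le K_j^{O(1)}$, which would characterize polynomial size exactly. The main loss occurs in Proposition~\ref{prop:funnel}, and we know of no example that requires it. Our proofs also use definiteness and the update \eqref{eq:flip}, so they make no claim about the general compositional graphoids of \cite{AAZ22}.

\section{Proofs of the main results}

Fix $0<\eps\le1$. The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $\eps$. The matrix $A$, adjacency and connectedness refer to the current state. We begin with four elementary lemmas.

\begin{lem}\label{lem:flip}
\begin{itemize}
\item[(a)] Flipping $e$ preserves $N(e)$, changes edges only inside $N(e)$, and joins any two nonadjacent nodes of $N(e)$.
\item[(b)] Flips in $R$ preserve $N(R)$ and whether $R$ is connected. Flips outside $N[R]$ preserve the rows of $A$ indexed by $R$.
\item[(c)] If $u\sim v$ after a set $T$ is flipped, then beforehand there was a $u$--$v$ path with interior in $T$. Flipping the interior of an induced $u$--$v$ path makes $u\sim v$.
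\end{itemize}
\end{lem}

\begin{proof}
Parts (a) and (b) are read from \eqref{eq:flip}. The first claim of (c) follows from (a) by induction on $|T|$. For the second, flipping an interior node and dropping it from the path leaves a shorter induced path.
\end{proof}

In particular, every $G_S$ is connected.

\begin{lem}\label{lem:tutte}
Let $Z$ be connected with $|Z|\ge2$, let $b\in Z$, and put $\alpha=A_{Z\sm b,\,b}$. The graph of $A_{Z\sm b}-\theta\alpha\alpha^T$ is disconnected for at most one real $\theta$. Hence $Z\sm b$ is connected before or after flipping $b$, and any nonempty $Y\subset Z$ can be made connected by flips in $Z\sm Y$.
\end{lem}

\begin{proof}
Rows outside the support of $\alpha$ do not depend on $\theta$. As $Z$ is connected, every component therefore meets this support, for every $\theta$. Suppose that $\theta$ gives several components. Two nodes of the support that lie in different components are adjacent for every $\theta'\ne\theta$. So for $\theta'$ the support lies in one component, and the graph is connected. For the last claim, remove the nodes of $Z\sm Y$ one at a time.
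\end{proof}

\begin{lem}\label{lem:connect}
Let $W$ be connected and $\emptyset\ne R\subset W$. After suitable flips in $W\sm N[R]$, there is a connected set $Z$ with $R\subset Z\subset W$ and $|Z|\le3|R|$.
\end{lem}

\begin{proof}
Make $W\cap N[R]$ connected by Lemma~\ref{lem:tutte}. This preserves $N[R]$. Start from $Z=R$. While $Z$ is disconnected, two of its components are joined in $W\cap N[R]$ by a path with at most two interior nodes. Add these nodes to $Z$. There are fewer than $|R|$ such steps.
\end{proof}

\begin{lem}\label{lem:least}
Let the nodes of $Q$ have the same status, and let $\lambda_u\ne0$ for $u\in Q$. If $q\in Q$ minimizes $\lambda_q^2/|A_{qq}|$, then $\lambda_u-\lambda_qA_{uq}/A_{qq}\ne0$ for all $u\in Q\sm q$.
\end{lem}

\begin{proof}
The matrix $A_Q$ is definite, so $A_{uq}^2<A_{uu}A_{qq}$. Thus $\lambda_u=\lambda_qA_{uq}/A_{qq}$ would give $\lambda_u^2/|A_{uu}|<\lambda_q^2/|A_{qq}|$.
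\end{proof}

\subsection{Transferring neighbors to a single node}\label{sec:funnel}

\begin{prop}\label{prop:funnel}
Let $Z\ni j$ be connected. Let the nodes of $U\subset N(Z)$ have the same status, and suppose $|U|\ge C|Z|$. After suitable flips in $Z\cup U$, node $j$ is adjacent to at least $|U|/(C\log^{1+\eps}|U|)$ unflipped nodes of $U$.
\end{prop}

The proof shrinks a connected set $Z\ni j$, called the \emph{core}, one node at a time. Disjoint sets $H_b\subset V\sm Z$, indexed by nodes $b\in Z\sm j$, are \emph{pendant} if $H_b$ has no neighbor in $Z\sm b$ or in any other $H_{b'}$. Flips in $H_b$ then change no entry of $A_Z$ except $A_{bb}$.

A \emph{move at $b$} flips a subset of $H_b$, then flips $b$, and drops $b$ from the core and $H_b$ from the list of pendant sets. Its \emph{value} is $\theta=1/A_{bb}$, read just before $b$ is flipped. The \emph{trivial move} drops $b$ and $H_b$ without any flips and has value $0$. A move preserves the rows of the other pendant sets. With $\alpha=A_{Z\sm b,\,b}\ne0$, it turns the matrix of the core into $A_{Z\sm b}-\theta\alpha\alpha^T$. If $u\notin Z\cup H_b$ has no neighbor in $H_b$, then the vector $y=A_{Z,u}$ changes by the rule
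\begin{equation}\label{eq:rule}
y\ \longmapsto\ y_{Z\sm b}-\theta\, y_b\,\alpha .
\end{equation}
A move \emph{kills} $y\in\mathbb R^Z$ if the right side is zero.

\begin{lem}\label{lem:kill}
All moves that kill a given $y\ne0$ are at the same node and have the same value.
\end{lem}

\begin{proof}
If a move at $b$ of value $\theta$ kills $y$, then $y_b\ne0$ and $y_{Z\sm b}=\theta y_b\alpha$. This determines $\theta$. If a move at $b'\ne b$ of value $\theta'$ also kills $y$, then $\theta\theta'A_{bb'}^2=1$. Flip the subsets of $H_b$ and $H_{b'}$ used by the two moves. In the resulting state $A_{bb}A_{b'b'}=A_{bb'}^2$. Flipping $b$ would now produce a zero diagonal entry, which is impossible.
\end{proof}

\begin{lem}\label{lem:round}
Let $Z\ni j$ be connected, with $|Z|=r$. Let $p\ge3$ and $1\le r'\le r$ be integers. Let the nodes of $U\subset N(Z)$ have the same status, and suppose $|U|\ge p(p+3)r$. After suitable flips in $Z\cup U$, there is a connected set $Z'\subset Z\cup U$ with $j\in Z'$ and $|Z'|\le1+(p+1)(r'-1)$, such that $N(Z')$ contains at least
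\[
\frac{|U|}{p+3}\Big(\frac{r'}r\Big)^{3/p}
\]
unflipped nodes of $U$.
\end{lem}

\begin{proof}
We maintain a connected core, a list of pendant sets, and a set of \emph{targets}. Targets are unflipped nodes of $U$, outside the pendant sets, that have a neighbor in the core or in a pendant set. Initially the core is $Z$ and all of $U$ are targets.

\smallskip
\emph{Building the pendant sets.} Treat the nodes $b\in Z\sm j$ in turn. Flip $b$ if necessary, so that the core without $b$ is connected. By Lemma~\ref{lem:flip}(b), this keeps all targets and pendant sets. Consider the targets whose only neighbor in the core and the pendant sets is $b$. If there are at least $p$ of them, choose $p$ to form $H_b$; they cease to be targets. Otherwise discard them and drop $b$ from the core. In all, at most $pr$ targets are lost.

Apply Lemma~\ref{lem:least} repeatedly, with $\lambda_u=A_{ub}$. This orders $H_b$ as $q_1,\dots,q_p$ so that $q_i\sim b$ after $q_1,\dots,q_{i-1}$ are flipped. Each of these flips changes $A_{bb}$ by a nonzero amount, always of the same sign. We use only the trivial move and the moves that flip $q_1,\dots,q_i$ and then $b$, for $0\le i\le p$. These $p+2$ moves have distinct values. This remains true as long as the rows of $H_b$ are unchanged.

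Call a target \emph{sheltered} if it has a neighbor in a pendant set, and \emph{free} otherwise. Put
\[
\Phi=\#\{\text{free targets}\}+\frac{\#\{\text{sheltered targets}\}}{p+2}.
\]
At this point $\Phi\ge(|U|-pr)/(p+2)\ge|U|/(p+3)\ge pr$.

\smallskip
\emph{Keeping the core connected.} From now on $Z$ denotes the current core. Suppose $z=|Z|>r'$ and $\Phi\ge pz$. By Lemma~\ref{lem:tutte}, at most one move at each $b$ disconnects the core. We repair such a move as follows. After making it, let $Q$ be the set of targets $u$ that have no neighbor in the remaining pendant sets and satisfy $A_{Z\sm b,\,u}=\lambda_u\alpha$ with $\lambda_u\ne0$. If $Q$ is empty, forbid the move. Otherwise flip the node $q\in Q$ given by Lemma~\ref{lem:least}, and discard it.

This flip adds $\lambda_q^2/A_{qq}\ne0$ to the coefficient $\theta$ in the matrix of the core, so the core becomes connected. It preserves the rows of the remaining pendant sets. It adds a multiple of $\alpha$ to each vector $A_{Z\sm b,\,u}$. By the choice of $q$, it therefore turns no nonzero vector of another unsheltered target into zero.

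So at each $b$ there are $p+1$ or $p+2$ allowed moves, and all leave a connected core. After a move, we discard the targets with no neighbor in the core or the pendant sets.

\smallskip
\emph{Choosing a move.} Pick $b\in Z\sm j$ uniformly, and then an allowed move at $b$ uniformly. Discarding $q$ lowers $\Phi$ by at most $1$. Apart from this, there are three cases for a target $u$.
\begin{itemize}
\item If $u$ is free, then by Lemma~\ref{lem:kill} it is lost with probability at most $1/((z-1)(p+1))\le2/(pz)$.
\item If $u$ has a neighbor in a pendant set other than $H_b$, it stays sheltered.
\item Suppose that $H_b$ is the only pendant set containing a neighbor of $u$. A move turns $y=A_{Z\sm b,\,u}$ into $y-\kappa\alpha$. Here $\kappa=0$ for the trivial move, and otherwise $\kappa=A_{ub}/A_{bb}$, read just before $b$ is flipped. Some move has $\kappa\ne0$: either $u\sim b$ already, or this becomes true on flipping $q_1,\dots,q_i$, where $q_i$ is the first neighbor of $u$ in $H_b$. If $y$ is not a multiple of $\alpha$, every move leaves a nonzero vector. If it is, some move leaves a nonzero multiple of $\alpha$, and by the definition of $Q$ that move is allowed. So, given $b$, the target becomes free with probability at least $1/(p+2)$. Its expected contribution to $\Phi$ does not decrease.
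\end{itemize}
Hence some allowed move gives a new value
\[
\Phi'\ge\Big(1-\frac2{pz}\Big)\Phi-1\ge\Big(1-\frac3{pz}\Big)\Phi\ge\Big(\frac{z-1}z\Big)^{3/p}\Phi ,
\]
where the last step is Bernoulli's inequality. In particular $\Phi'\ge p(z-1)$, so we can continue until the core has at most $r'$ nodes. Let $Z'$ be the core together with its pendant sets. Every node of $H_b$ is adjacent to $b$, so $Z'$ is connected. All targets lie in $N(Z')$, and there are at least $\Phi$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:funnel}]
Let $r=|Z|$, $L=\lceil\log|U|\rceil$ and $p=\lceil12/\eps\rceil$, and take $C\ge2(p+3)^2$. Lemma~\ref{lem:round} with $r'=\lceil r/L^4\rceil$ gives a connected set $Z'$ and a set $U'\subset U\cap N(Z')$ of unflipped nodes with
\[
|U'|\ge|U|/((p+3)L^\eps).
\]
If $r'=1$, then $Z'=\{j\}$ and we are done. Otherwise $|Z'|\le(p+2)r/L^4$, and so $|U'|\ge L(L+3)|Z'|$. Apply the lemma to $Z'$ and $U'$, with $L$ in place of $p$ and $1$ in place of $r'$. Since $|Z'|\le|U|\le2^L$, node $j$ becomes adjacent to at least $|U'|/(8(L+3))$ unflipped nodes of $U'$.
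\end{proof}

\subsection{Lattices of several nodes}

Fix $\emptyset\ne R\subset W\subset V$, and fix the statuses outside $W$. The \emph{pattern} of a state is the set $N(R)\cap W$ together with the statuses of its nodes. Let $K(R,W)$ be the number of patterns that occur as the statuses in $W$ vary. By \eqref{eq:lattice}, $K(j,V)=K_j$.

By Lemma~\ref{lem:flip}(b), the states with a given pattern form a subcube whose fixed coordinates in $W$ are exactly $N(R)\cap W$. Hence, for uniformly random statuses in $W$,
\begin{equation}\label{eq:moment}
K(R,W)=\mathbb E\,2^{|N(R)\cap W|}.
\end{equation}
Recall that $h=\log K_j\ge1$. The point of the next bound is that $|R|$ and $h$ are added and not multiplied.

\begin{prop}\label{prop:multi}
If $|R|=r$ and $|W|=n\ge2$, then
\[
\log K(R,W)\le C\,(r+h\log^{1+\eps}n)\log(2n/r).
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:connect} to $W\cup j$ inside $V$. The flips preserve $A_W$, and hence the patterns. We obtain a connected set $W'\supset W\cup j$ of size $n'\le6n$, and $K(R,W)\le K(R,W')$. From now on only nodes of $W'$ are flipped, so $W'$ stays connected.

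Take a pattern of $(R,W')$ and a state having it. Lemma~\ref{lem:connect}, applied to $R\cup j$ inside $W'$, gives a connected set $Z\supset R\cup j$ with $|Z|\le6r$. Then make every node of $W'\sm N[Z]$ in. All these flips are outside $N[R]$, so the resulting state $S$ has the same pattern. Let $X$ be the set of out nodes in $W'\sm Z$. Then $X\subset N(Z)$, and $S$ is determined by $Z$, $S\cap Z$ and $X$.

Let $U\subset X$ with $|U|\ge Cr$. Starting from $S$, Proposition~\ref{prop:funnel} gives a state in which the set $Y$ of out neighbors of $j$ contains at least a fraction $1/\lambda$ of $U$, where $\lambda=C\log^{1+\eps}n'$. Outside $Z$, only nodes of $X$ were flipped. Therefore
\[
(Y\cap W')\sm Z\subset X .
\]
By \eqref{eq:lattice}, there are at most $K_j$ possibilities for $Y$.

Repeat this, each time from $S$, with $U$ the part of $X$ not yet covered. After at most $t=\lceil\lambda\ln(2n'/r)\rceil$ rounds, fewer than $Cr$ nodes remain. So $S$ is determined by at most $t$ sets $Y$ and by three subsets of $W'$ of size $O(r)$. This gives $K(R,W')\le(K_j+1)^t(2n/r)^{O(r)}$.
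\end{proof}

\subsection{Necklaces}

We next show how branch nodes produce patterns. A \emph{$g$-necklace} consists of an induced path $P$ and $g$ \emph{beads}. Each bead is the ball of radius two around a branch node on $P$. Along $P$, these centers are at distance at least $8$ from each other and at least $4$ from the ends. The two nodes at distance $3$ from a center along $P$ are the \emph{ports} of its bead. We require that the beads be pairwise disjoint and nonadjacent. We also require that each bead meet $P$ only in the five nodes between its ports, and have no neighbor on the rest of $P$ except its ports.

\begin{lem}\label{lem:neck}
There is an absolute constant $C_0$ with the following property. Let $\Delta\ge2$ and $\eta,g\ge1$ be integers. Let $G$ be a connected graph such that
\begin{equation}\label{eq:sparse}
|N[R]|\le\Delta(|R|+\eta)\quad\text{for every set } R.
\end{equation}
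If $s(G)\ge\Delta^{C_0g}\eta$, then $G$ contains $\eta$ pairwise disjoint and nonadjacent $g$-necklaces whose beads have at most $(2\Delta)^3$ nodes each.
\end{lem}

\begin{proof}
Let $R_0$ be maximal with $|N[R_0]|\ge2\Delta|R_0|$. Then $|R_0|\le\eta$ by \eqref{eq:sparse}. By maximality, every node outside $Y_0=N[N[R_0]]$ has degree less than $2\Delta$. Call a number \emph{small} if it is at most $(g\Delta)^{O(1)}\eta$, with an absolute exponent. By \eqref{eq:sparse}, $|N[Y_0]|$ is small.

We choose necklaces outside $Y_0$ one at a time. Each path will contain exactly $8g+1$ branch nodes, two of which are its ends. Only branch nodes and bead nodes of such a necklace can have neighbors outside it, so it has $(g\Delta)^{O(1)}$ neighbors. Suppose that fewer than $\eta$ necklaces have been chosen. Let $Y$ be the union of $Y_0$ and their closed neighborhoods. Then $|N(Y)|$ and the number of branch nodes in $Y$ are small. As $G$ is connected, the number of components of $G-Y$ is small too.

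Take a breadth-first search tree in each component, and delete from these trees all nodes within distance two of $Y$. The number of deleted nodes and the number of remaining rooted trees are small. By \eqref{eq:sparse}, $G$ has at least $s(G)/\Delta-\eta$ branch nodes. So for large $C_0$, some remaining tree contains more than $2(2\Delta)^{8g}$ of them. In this tree, at most $2(2\Delta)^i$ branch nodes have exactly $i$ branch nodes as proper ancestors. Hence some descending path $P$ begins and ends at branch nodes and contains exactly $8g+1$ of them.

Number these $0,\dots,8g$, and take those numbered $4,12,\dots,8g-4$ as centers. Their balls of radius two avoid $Y$. Since $P$ is a shortest path in $G-Y$, it forms a necklace with these balls.
\end{proof}

Let $D$ be a bead of a necklace in $G_S$, with ports $a,a'$. An assignment of statuses to $D$, with the other statuses as in $S$, is \emph{open} if it makes $a\sim a'$. It \emph{exposes} $w\in D$ if it makes $w$ adjacent to a port.

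\begin{lem}\label{lem:bead}
There is a node $w\in D$ for which one of the following holds.
\begin{itemize}
\item[(i)] Two open assignments both expose $w$ and give it opposite statuses.
\item[(ii)] Flipping $w$ turns $G_S$ into a proper subgraph of itself, and some open assignment exposes $w$ and gives it the status it has in $S$.
\end{itemize}
\end{lem}

\begin{proof}
Consider the patterns of $R=\{a,a'\}$ in the connected set $W=D\cup R$. Open assignments exist by Lemma~\ref{lem:flip}(c), and openness depends only on the pattern. Two distinct patterns describe disjoint subcubes, so they fix some coordinate in opposite ways. Thus (i) holds if there are two open patterns. Assume there is only one, and let $O$ be an open assignment.

We claim that $O$ exposes all of $D$. If not, then under $O$ some unexposed $u\in D$ is adjacent to an exposed $v\in D$. Flipping $v$ changes the pattern, so
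\[
0\ne A_{aa'}=A_{av}A_{va'}/A_{vv}.
\]
Flipping $u$ keeps the pattern, so the same equation holds after $u$ is flipped. But this flip changes $A_{vv}$ and none of the other three entries. This proves the claim, and it follows that $O$ is the only open assignment.

Under the assignment opposite to $O$, take a shortest $a$--$a'$ path in $W$. Flipping its interior gives an open assignment, so its interior is all of $D$. The graph on $W$ is therefore this path, which orders $W$. Under any assignment, two nodes of $W$ are adjacent if and only if all nodes between them have their status from $O$. This follows from Lemma~\ref{lem:flip}(c), because flips outside a segment of a path leave that segment an induced path.

In $G_S$, the center of $D$ has at least three neighbors. Two of them lie on the same side of it in this order. Let $w$ be the next node after the center on that side. Then $w$ has the same status in $S$ and $O$. Flipping $w$ deletes an edge inside $W$ and creates none there. As $w$ is adjacent to the center, all its neighbors in $G_S$ lie in $D$, so no other edge changes. This is (ii).
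\end{proof}

\begin{lem}\label{lem:transmit}
In a family of disjoint, nonadjacent necklaces, give each bead an open assignment, and flip all interior path nodes that lie outside the beads. Then every node exposed by the assignment of its bead is adjacent to an end of its necklace.
\end{lem}

\begin{proof}
First make the flips in the beads. By Lemma~\ref{lem:flip}(b), different beads and different necklaces do not affect one another. The nodes of $P$ outside the beads now form an induced path, on which the two ports of each bead are consecutive. An exposed node $w$ is adjacent to one of its ports, say $a$, and to no node of this path other than $a,a'$.

Flip the interior nodes of this path other than $a,a'$. This preserves row $w$ and leaves an induced path $e,a,a',e'$, where $e,e'$ are the ends. Now flip $a$. Then $w\sim e$ and $w\nsim e'$. Finally flip $a'$. If $w\sim a'$, this makes $w\sim e'$. Otherwise it preserves $w\sim e$.
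\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Write $s=s^*$. We derive a contradiction from $h\log^{1+2\eps}s\le s$ when $s$ is large in terms of $\eps$. This gives (a) with $2\eps$ in place of $\eps$, which suffices. Put $\eta=\lceil s/\log^\eps s\rceil$. By Proposition~\ref{prop:multi},
\begin{equation}\label{eq:few}
\log K(R,W)\le C|R|\log\frac{2|W|}{|R|}\qquad\text{whenever }\ \eta\le|R|\le|W|\le s\log^2s .
\end{equation}

\emph{A sparse state.} Start from a sweep graph $G$ with $s(G)=s$, and let $B$ be its set of branch nodes. Let $\ell=\lceil\log s\rceil+2$, and let $W$ be the set of nodes within distance $\ell$ of $B$. Let $W^+=N[W]$, so that $|W^+|\le(\ell+1)s$. Flip each node of $W$ independently with probability $1/2$.

For $R\subset W^+$ of size $r\ge\eta$, apply \eqref{eq:moment} and \eqref{eq:few} to $(R,W\cup R)$. Since statuses in $R$ do not affect $N(R)$, this gives $\mathbb E\,2^{|N(R)\cap W|}\le(\log s)^{O(r)}$. There are $(\log s)^{O(r)}$ such sets of size $r$. By Markov's inequality and a union bound, with probability at least $3/4$,
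\[
|N(R)\cap W|\le C|R|\log\log s\quad\text{for all } R\subset W^+\text{ with }|R|\ge\eta .
\]

In $G$, at most $s$ paths consist of $\ell$ non-branch nodes and start at a neighbor of $B$. With probability at least $3/4$, none of them is flipped entirely. Fix an outcome in which both events hold.

Suppose that a node $v$ is now adjacent to some $u\notin W$. By Lemma~\ref{lem:flip}(c), they are joined in $G$ by a path with flipped interior. By the second event, this path avoids $B$. So $u$ is the first node outside $W$ in one of the two directions from $v$ in $G-B$. Thus every node has at most two neighbors outside $W$. Nodes outside $W^+$ still have degree at most two. Padding $R\cap W^+$ to size $\eta$ when necessary, we obtain \eqref{eq:sparse} with $\Delta=\lceil C\log\log s\rceil$.

\smallskip
\emph{A reduced state.} As long as some flip turns the current graph into a proper subgraph, make that flip. The final graph $G_S$ still satisfies \eqref{eq:sparse}. It has $s(G_S)\ge s$ by the definition of $s^*$. Case (ii) of Lemma~\ref{lem:bead} cannot occur in it.

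\smallskip
\emph{Too many patterns.} Let $g=\lceil\sqrt\Delta\rceil$. Then $\Delta^{C_0g}=(\log s)^{o(1)}$, so Lemma~\ref{lem:neck} gives $\eta$ necklaces in $G_S$. Let $R$ be the set of their $2\eta$ ends, and let $W'$ be the union of $R$ and the beads. Flip all interior path nodes outside the beads.

In each of the $g\eta$ beads, choose one of the two assignments from Lemma~\ref{lem:bead}(i). By Lemma~\ref{lem:transmit}, the node $w$ of each bead lies in $N(R)$ for every choice. So different choices give different patterns. Since $|W'|\le\eta(2+g(2\Delta)^3)\le s$, inequality \eqref{eq:few} yields
\[
g\eta\le\log K(R,W')\le C\eta\log\Delta .
\]
This is false for large $s$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\emph{The first inequality.} Fix $S$. Let another state be obtained from $S$ by flipping a set $T$, and let $F$ be the component of $j$ in the subgraph of $G_S$ induced by $T\cup j$. The nodes of $T\sm F$ lie outside $N[F]$, before and after any flips in $F$. By Lemma~\ref{lem:flip}(b) and \eqref{eq:lattice}, flipping $T$ leads to the same lattice as flipping $F\sm j$. Hence $K_j\le c_j(G_S)$.

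\smallskip
\emph{The second inequality.} Let $G=G_S$ have $s(G)=s^*=s$. Call the components of $G-(B\cup j)$ \emph{threads}. They are paths, and there are at most $s+2$ of them.

Classify the connected sets $F\ni j$ by $F\cap(B\cup j)$ and by whether $F$ contains all, part or none of each thread. If $F$ contains part of a thread with $\ell$ nodes, that part is the union of an initial and a final segment, which leaves at most $\ell^2$ possibilities. Take the largest class, and let $I$ index its partly contained threads. Then
\begin{equation}\label{eq:threads}
c_j(G)\le6^{s+2}\prod_{i\in I}\ell_i^2 ,
\end{equation}
where $\ell_i$ is the number of nodes of thread $i$. Removing these threads from any $F$ in the class leaves a connected set $F_0\ni j$ that is adjacent to an end of each of them.

Put $p=\lceil2\ln(s+2)\rceil+3$. Number the threads in $I$ with $\ell_i\ge p^3$ as $1,\dots,t$, and give thread $i$ the weight
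\[
\omega_i=\log\frac{\ell_i-2}p\ge\frac12\log\ell_i .
\]
We claim that the total weight $\omega$ is at most $2h+2t$. Given this, \eqref{eq:threads} yields $\log c_j(G)\le8h+O((s+2)\log p)$. Part (a) then gives (b), with $2\eps$ in place of $\eps$.

To prove the claim, write thread $i$ as $b_i,u_{i,1},\dots,u_{i,\ell_i-1}$, with $b_i$ adjacent to $F_0$. By Lemma~\ref{lem:tutte}, flips in $F_0\sm j$ make $Z=\{j,b_1,\dots,b_t\}$ connected. These flips preserve the rows of the sets $H_{b_i}=\{u_{i,1},\dots,u_{i,\ell_i-2}\}$, which are therefore pendant in the sense of Section~\ref{sec:funnel}.

For a \emph{position} $\tau\in\{1,\dots,\ell_i-2\}$, consider the move that flips $u_{i,1},\dots,u_{i,\tau-1}$ and then $b_i$. Just before $b_i$ is flipped, it is the only neighbor of $u_{i,\tau}$ in the core. Positions $\tau<\tau'$ give different values. Indeed, to pass from one to the other we may first flip the nodes strictly between $u_{i,\tau}$ and $u_{i,\tau'}$, which preserves row $b_i$, and then flip $u_{i,\tau}$, which changes $A_{b_ib_i}$.

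Suppose that each thread is given a list of $p$ positions. Attach to thread $i$ the unit vector at $b_i$, and let these vectors evolve by \eqref{eq:rule}. When the core has $z\ge2$ nodes, at least $(p-1)(z-1)$ listed moves keep it connected, by Lemma~\ref{lem:tutte}. By Lemma~\ref{lem:kill}, one of them kills nonzero vectors of total weight at most $\omega/((p-1)(z-1))$. Make such moves until the core is $\{j\}$. The weight lost is at most $\omega(1+\ln(s+2))/(p-1)\le\omega/2$.

Let $\tau_i$ be the position used on thread $i$. The vector of this thread is the unit vector at $b_i$ until the move at $b_i$. From then on it is a nonzero multiple of $A_{Z,u_{i,\tau_i}}$. So there is a set $J$ of threads, of weight at least $\omega/2$, such that the final state has the following property:
\begin{quote}
for each $i\in J$, the nodes $u_{i,1},\dots,u_{i,\tau_i-1}$ are flipped relative to $S$, while $u_{i,\tau_i}$ is unflipped and adjacent to $j$.
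\end{quote}
Call $(J,(\tau_i)_{i\in J})$ a \emph{record} if some state has this property. If two records with the same $J$ have $\tau_i<\tau_i'$, their states disagree at $u_{i,\tau_i}$, which is a neighbor of $j$ in the first state. By \eqref{eq:lattice}, the two states lie in different lattices. So there are at most $2^tK_j$ records.

Now choose the lists independently and uniformly at random. They contain the positions of a given record with probability $2^{-\sum_{i\in J}\omega_i}$. We have shown that they always contain a record of weight at least $\omega/2$. Therefore $1\le2^tK_j2^{-\omega/2}$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:active}}

Take any state and any set $R$. Apply Lemma~\ref{lem:connect} to $R\cup j$ inside $V$, and let $U$ be the set of in nodes of $N(R)\sm Z$. By Proposition~\ref{prop:funnel} and \eqref{eq:lattice}, either $|U|<C|Z|$ or $|U|\le Ck_j\log^{1+\eps}|U|$. So there is an integer $\Delta\ge2$, depending only on $\eps$, such that in every state $S$
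\begin{equation}\label{eq:in}
|N[R]\cap S|\le\Delta(|R|+\eta),\qquad\text{where }\ \eta=\lceil k_j\log^{1+\eps}(2k_j)\rceil .
\end{equation}
In particular, $G_V$ satisfies \eqref{eq:sparse}.

Let $g=3\Delta+1$, and suppose $s(G_V)\ge\Delta^{C_0g}\eta$. Take the necklaces given by Lemma~\ref{lem:neck}, and let $R$ be the set of their $2\eta$ ends. In both cases of Lemma~\ref{lem:bead}, each bead has an open assignment that exposes an in node. By Lemma~\ref{lem:transmit}, some state has at least $g\eta>3\Delta\eta$ in nodes in $N(R)$. This contradicts \eqref{eq:in} and proves the upper bound.

For the lower bound, let $S\subset V\sm j$, and let $F$ be the component of $j$ in $G_V-S$. By Lemma~\ref{lem:flip}(c), the active set of $S$ is contained in $N(F)$, taken in $G_V$. If $F$ contains no branch node, then $|N(F)|\le2$. Otherwise, each non-branch node $u\in N(F)$ is reached from a branch node of $F$ by a path with interior in $F\sm B$. The second node of this path lies in $N(B)$ and determines $u$. Hence $|N(F)|\le s(G_V)$. \qed

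\begin{thebibliography}{WWC06}

\bibitem[AAZ17]{AAZ17} A.~A. Amini, B.~Aragam and Q.~Zhou. The neighborhood lattice for encoding partial correlations in a Hilbert space. arXiv:1711.00991.

\bibitem[AAZ22]{AAZ22} A.~A. Amini, B.~Aragam and Q.~Zhou. Learning general conditional independence structures via the neighbourhood lattice. arXiv:2206.05829, version of March 2026.

\bibitem[BK19]{BK19} T.~Boege and T.~Kahle. Construction methods for gaussoids. arXiv:1902.11260.

\bibitem[Dem69]{Dem69} A.~P. Dempster. \emph{Elements of Continuous Multivariate Analysis}. Addison-Wesley, 1969.

\bibitem[DM82]{DM82} P.~Duchet and H.~Meyniel. On Hadwiger's number and the stability number. \emph{Ann. Discrete Math.} 13 (1982), 71--73.

\bibitem[Goo79]{Goo79} J.~H. Goodnight. A tutorial on the SWEEP operator. \emph{Amer. Statist.} 33 (1979), 149--158.

\bibitem[Has21]{Has21} J.~Haslegrave. The number and average size of connected sets in graphs with degree constraints. arXiv:2105.13332.

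\bibitem[KW91]{KW91} D.~J. Kleitman and D.~B. West. Spanning trees with many leaves. \emph{SIAM J. Discrete Math.} 4 (1991), 99--106.

\bibitem[LM07]{LM07} R.~Ln\v{e}ni\v{c}ka and F.~Mat\'u\v{s}. On Gaussian conditional independence structures. \emph{Kybernetika} 43 (2007), 327--342.

\bibitem[Tut66]{Tut66} W.~T. Tutte. Connectivity in matroids. \emph{Canad. J. Math.} 18 (1966), 1301--1324.

\bibitem[Vin17]{Vin17} A.~Vince. Counting connected sets and connected partitions of a graph. \emph{Australas. J. Combin.} 67 (2017), 281--293.

\bibitem[WWC06]{WWC06} N.~Wermuth, M.~Wiedenbeck and D.~R. Cox. Partial inversion for linear systems and partial closure of independence graphs. \emph{BIT Numer. Math.} 46 (2006), 883--901.

\end{thebibliography}
\end{document}
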